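\documentclass[twocolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{Fundamental Limits of Sparsified LoRA Updates:\\ A Sparse Eckart--Young Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsified low-rank adaptation (LoRA) represents a $d\times\ell$ update, $d\geq\ell$, by two factors with $m$ nonzero entries in total. We determine how much rank such a payload can replace when the inner dimension, the supports and the values are all chosen after seeing the update. For randomly oriented updates, the answer is of order $(m/d)\ln(ed/\ell)$. Hence sparsity gains only a constant factor over dense truncation on square layers. For singular values bounded by $j^{-\beta}$ and polynomially bounded factors, the minimax squared error is of order $((m/d)\ln(ed/\ell))^{1-2\beta}$, for payloads up to order $\ell^2/\ln^2d$. For every fixed spectrum in high dimension, a capped reverse water-filling formula gives the required payload up to explicit constants. Magnitude pruning of orthogonal components attains the optimal order when $d/\ell$ is bounded and misses it otherwise. On square layers, a third factor gains a factor of order $\ln d$ in rank, which two factors cannot. The converse turns a sparse factorization into a two-party protocol that reveals little information.
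\end{abstract}

\begin{IEEEkeywords}
Low-rank adaptation, federated learning, sparsification, rank selection, information complexity.
\end{IEEEkeywords}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{hu} fine-tunes a pre-trained layer by adding a product of two thin matrices. In wireless federated learning these matrices cross a limited uplink, so the accuracy obtained per transmitted entry is a central design quantity. A given payload can carry a few dense rank components or many sparse ones.

Several methods take the second option. Kuo \emph{et al.} \cite{kuo} prune the factors by magnitude. Kim and Choi \cite{kim}, whose work is our starting point, train nearly orthogonal components, divide the payload among them, and choose the rank by minimizing a convergence bound under a power-law spectrum. Experiments in \cite{osd} show that a sparsified approximation of larger rank can beat a dense one of equal size, and \cite{dsf} fits two sparse factors without any orthogonality. These works give no converse. They leave open whether a better choice of rank, basis and support could do far better than all of them.

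For dense factors, the Eckart--Young theorem \cite{ey} identifies the optimum. For sparse factors, finding it is NP-hard even when the supports are given \cite{le}. Exact sparse factorization is studied as depth-two linear circuit complexity \cite{js,kv,ye}, where lower bounds for random matrices usually come from counting. Counting must allow each entry about $\ln d$ nats for its position, so it leaves room for $m$ entries to replace a rank of order $(m/d)\ln d$. This concern is real. Lupanov \cite{lup} realized such a gain for full-rank matrices, and we realize it for low-rank approximation with three factors. A tight converse must therefore use the fact that there are exactly two factors.

We use it as follows. An entry of the product depends only on the indices shared by one sparse row and one sparse column. Two parties can find the intersection of two sparse sets while revealing far less than the sets themselves \cite{hw,bgpw}. An entry of a randomly oriented update, however, is a Gaussian inner product, which cannot be estimated from little information \cite{cr,vid,she,hlps}. To connect these facts, we must account for the real values at the shared indices and for the dependence of both factors on the whole update. We treat the values as a low-rank correction and remove the dependence by conditioning on a few columns, as in \cite{mon,rt}. To our knowledge, the resulting bounds are the first tight ones for approximating matrices of prescribed spectrum by two factors with freely chosen supports.

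\textbf{Contributions.}\quad This paper proves the following.
\begin{itemize}
\item For a Gaussian update with any spectrum, $m$ nonzero entries leave a constant fraction of the spectral tail beyond rank $O((m/d)\ln(ed/\ell))$. For square layers, the range of $m$ covered is optimal up to one logarithm (Theorem~\ref{th:main}).
\item For fixed rank and growing dimensions, the bound holds with the entire tail and small constants. We also find the payload needed at every distortion level, up to a constant factor and $O(d)$ entries (Theorem~\ref{th:limit}).
\item For the power-law class of \cite{kim}, we obtain the minimax rate and show that three factors beat two by an unbounded ratio (Theorem~\ref{th:rate}).
\end{itemize}

\section{System Model}
\begin{table}[t]
\caption{Notations and Descriptions}
\centering\footnotesize
\begin{tabular}{cl}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
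$W$ & Target update in $\R^{d\times\ell}$, $d\geq\ell$\\
$\lambda$, $\Lambda$ & Aspect ratio $d/\ell$, and $\ln(e\lambda)$\\
$m$, $\rho$ & Payload in nonzero entries, and $m/d$\\
$\tau(k)$ & Spectral tail $\sum_{j>k}\sigma_j^2$\\
$\cD(a)$, $\cN_M(a)$ & Distortion and cost at water level $a$\\
$\gamma$ & Standard Gaussian law on $\R^r$\\
$H$, $I$, $\KL$ & Entropy, information and divergence, in nats\\ \hline
\end{tabular}
\end{table}

\subsection{Sparsified Low-Rank Adaptation}
A pair $\theta_B\in\R^{d\times n}$, $\theta_A\in\R^{n\times\ell}$ is \emph{$m$-sparse} if $\|\theta_B\|_0+\|\theta_A\|_0\leq m$, where $\|\cdot\|_0$ counts nonzero entries. The inner dimension $n$ is unrestricted. We study
\begin{align}
\mathcal{E}_m(W)=\inf_{m\text{-sparse pairs}}\|W-\theta_B\theta_A\|_F^2 .
\end{align}
The infimum covers every choice of rank, basis and mask, and any retraining of the retained entries. Throughout, $\lambda=d/\ell\geq1$, $\Lambda=\ln(e\lambda)$ and $\rho=m/d$.

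\subsection{Update Model}
Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\geq\dots\geq\sigma_r>0$. The \emph{Gaussian update} with this spectrum is
\begin{align}\label{eq:model}
W=X\Sigma Y^\T/\sqrt{d\ell},
\end{align}
where $X\in\R^{d\times r}$ and $Y\in\R^{\ell\times r}$ have independent standard Gaussian entries. Let $x_i,y_j$ be the rows of $X,Y$, and put $f_i=\sqrt d\,\theta_B[i,:]$ and $g_j=\sqrt\ell\,\theta_A[:,j]$, all viewed as column vectors. Then
\begin{align}\label{eq:entry}
\sqrt{d\ell}\,(W-\theta_B\theta_A)_{ij}=x_i^\T\Sigma y_j-f_i^\T g_j .
\end{align}
For real $k\geq0$, write $\tau(k)=\sum_{j>k}\sigma_j^2$. For $a>0$ and $M\geq1$, let $z_j=\max\{0,\ln(\sigma_j^2/a)\}$ and
\begin{align}
\cD(a)&=\sum\nolimits_j\min\{\sigma_j^2,a\},\\
\cN_M(a)&=\sum\nolimits_j\min\{1,\,z_j/\ln(eM)\}.
\end{align}

\subsection{Communication Model}
As in \cite{kim}, uplink delay is proportional to the number of transmitted entries, and positions are not charged. Charging for them leaves our converses valid, but would raise the cost of our constructions.

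Averaging, adding or stacking factors does not increase the total number of nonzero entries. If the final factors are assembled from uploads in this way, they are $m$-sparse, with $m$ the total over all clients and rounds. Our converses let the pair depend arbitrarily on the target, so they apply to every such protocol. A dense initialization that remains in the final factors must be counted in $m$.

\section{Dictionary-Based Sparsification}
Write an SVD as $W=U\Sigma V^\T$ and split the leading components into groups. For each group $G$, fix a dictionary of at most $M$ vectors $c\in\R^G$. Each $c$ contributes one row $c^\T\Sigma_GV_G^\T$ to $\theta_A$. Each row of $U_G$ is replaced by a multiple of one dictionary vector, which costs one nonzero entry of $\theta_B$. This adapts Lupanov's packing idea \cite{lup} to a weighted squared error.

\begin{lemma}\label{lem:ach}
Let $W$ be any matrix with singular values $\sigma_j$, and let $a>0$ and $M\geq1$. There are an integer $N\leq9+34\cN_M(a)$ and a pair with $\|W-\theta_B\theta_A\|_F^2\leq\cD(a)$ such that $n\leq NM$ and each row of $\theta_B$ has at most $N$ nonzero entries. The entries of $\theta_B$ lie in $[-1,1]$, and the rows of $\theta_A$ have norm at most $2\sigma_1$.
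\end{lemma}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:ach}}.
\end{IEEEproof}

\begin{remark}
With $M=\lambda$, the payload is at most $Nd+N\lambda\ell=2Nd$. The short side stores a dictionary, and the long side points into it. The resulting rank components are in general far from orthogonal.
\end{remark}

\section{Payload Limits and Rank Selection}

\subsection{Converse Analysis}
The first step bounds the information needed to find the indices shared by a row and a column. We use the continuous-time protocol for the AND function from \cite{bgpw}, with a head start for the row.

\begin{lemma}\label{lem:int}
Let $u=(x,f)$ and $w=(y,g)$ be independent, with $f,g\in\R^n$ and $\E\|f\|_0+\E\|g\|_0/\lambda\leq\rho$. Let $\cI$ be the intersection of the supports of $f$ and $g$. Then $\E|\cI|\leq\rho$. Moreover, a channel depending only on $n$ and $\lambda$ produces from $(u,w)$ a variable $\Pi$ that determines $\cI$, leaves $u$ and $w$ conditionally independent, and satisfies
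\begin{align}\label{eq:int}
I(u,w;\Pi)+\vartheta\,\E|\cI|\leq\rho\,(\Lambda+e^{\vartheta/2-1})
\end{align}
for all $\vartheta\geq0$.
\end{lemma}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:int}}.
\end{IEEEproof}

The bound does not depend on $n$. This is why a large LoRA rank cannot be exploited. For the finite-dimensional converse, we also limit the size of the entries.

\begin{assumption}\label{as:b}
For some $v\geq\ln(ed)$, all entries of the vectors $f_i$ and $g_j$ have absolute value at most $e^v$.
\end{assumption}

Any fixed floating-point format satisfies this with $v=O(\ln d)$.

\begin{theorem}\label{th:main}
Let $W$ be a Gaussian update of any rank and spectrum, and let $d\leq m\leq10^{-5}\ell^2/v^2$. Let $(\theta_B,\theta_A)$ be an $m$-sparse pair that satisfies Assumption~\ref{as:b} and is an arbitrary, possibly randomized, function of $(X,Y)$. Put
\begin{align}
\delta=\max\big\{0,\;c_0\sqrt{\tau(448\rho\Lambda)}-e^{-v}\big\},
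\end{align}
where $c_0>0$ is an absolute constant. For a uniformly random $(i,j)$, the error \eqref{eq:entry} has absolute value at least $\delta$ with probability at least $1/8$. In particular,
\begin{align}
\E\|W-\theta_B\theta_A\|_F^2\geq\delta^2/8 .
\end{align}
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:main}}.
\end{IEEEproof}

\begin{remark}
For $d=\ell$ and $v=O(\ln d)$, the theorem covers payloads up to order $d^2/\ln^2d$. It fails at order $d^2/\ln d$, by Lupanov's construction. Take $r=d$ and $\Sigma=I$, and fix a small $\varepsilon$. Split the columns of $W$ into groups of $\Theta_\varepsilon(\ln d)$ columns, so that the unit sphere of each group has an $\varepsilon$-net of size $\sqrt d$. Replace each row of each group by a multiple of a net vector. This uses $O_\varepsilon(d^2/\ln d)$ entries and has expected squared error at most $\varepsilon^2r$, whereas $\tau(448\rho)=(1-o(1))r$.
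\end{remark}

\subsection{Required Payload for an Arbitrary Spectrum}
The constants in Theorem~\ref{th:main} are too poor for numerical use. When the rank is fixed and the dimensions grow, a second argument gives small constants and needs no bound on the entries.

\begin{theorem}\label{th:limit}
Fix $\Sigma$, $\lambda$ and $\rho>0$, and let $\ell\to\infty$ with $d=\lambda\ell$. Let $W$ have the form \eqref{eq:model}, where the empirical laws of the rows of $X$ and of $Y$ converge to $\gamma$ in quadratic Wasserstein distance. Then
\begin{align}\label{eq:ey}
\liminf\mathcal{E}_{\rho d}(W)\geq\tau\big(\lceil(3.71+2.14\ln\lambda)\rho\rceil\big).
\end{align}
Moreover, for every $0<a<\sigma_1^2$,
\begin{align}
\liminf\mathcal{E}_{\rho d}(W)&>\cD(a)\ \text{ if }\ \rho\leq\cN_\lambda(a)/10,\label{eq:low}\\
\limsup\mathcal{E}_{\rho d}(W)&\leq\cD(a)\ \text{ if }\ \rho>18+68\cN_\lambda(a).\label{eq:up}
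\end{align}
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:limit}}.
\end{IEEEproof}

\begin{remark}
The hypothesis holds almost surely for Gaussian updates. It also holds for uniformly random singular vectors, obtained by replacing $X$ with $X(X^\T X/d)^{-1/2}$ and likewise for $Y$. In Gaussian rate--distortion theory, component $j$ needs $z_j/2$ nats per row \cite{ct}. Theorem~\ref{th:limit} says that, up to constants, one nonzero entry buys either $\Lambda$ of these nats or one exact coordinate, whichever is worth more.
\end{remark}

\subsection{Rank Selection under Spectral Decay}
Fix $\beta>1/2$ and $\kappa\geq2\beta+2$. Let $\mathcal{W}_\beta$ be the set of $d\times\ell$ matrices whose $j$-th singular value is at most $j^{-\beta}$ for all $j$. This is the spectral model of \cite{kim}. Define
\begin{align}
\mathcal{R}_m=\sup_{W\in\mathcal{W}_\beta}\ \inf\ \|W-\theta_B\theta_A\|_F^2,
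\end{align}
where the infimum is over $m$-sparse pairs with entries in $[-d^\kappa,d^\kappa]$.

\begin{theorem}\label{th:rate}
There are $c,C>0$, depending only on $\beta$ and $\kappa$, such that for $d\geq2$ and $Cd\leq m\leq c\ell^2/\ln^2d$,
\begin{align}\label{eq:rate}
c\Big(\frac md\ln\frac{ed}{\ell}\Big)^{1-2\beta}\leq\mathcal{R}_m\leq C\Big(\frac md\ln\frac{ed}{\ell}\Big)^{1-2\beta}.
\end{align}
If $d=\ell$ and $Cd\leq m\leq d^{3/2}$, every $W\in\mathcal{W}_\beta$ is within squared error $C((m/d)\ln d)^{1-2\beta}$ of a product of three matrices that have at most $m$ nonzero entries in total, all in $[-d^\kappa,d^\kappa]$.
\end{theorem}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:rate}}.
\end{IEEEproof}

\begin{remark}
For bounded $\lambda$, dense orthogonal factors of rank $\lfloor m/(d+\ell)\rfloor$ attain \eqref{eq:rate}. No larger rank improves the order, however it is sparsified.

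For growing $\lambda$, pruning the natural components is suboptimal. Suppose each column of $X$ and $Y$ in \eqref{eq:model} keeps a preassigned number of its largest-magnitude entries. The errors of different components are independent and centered, so their expected energies add. At most $2\rho$ columns of $X$ keep more than half of their entries. Every other component loses a constant fraction of its energy. The expected error is thus at least a constant times $\tau(2\rho)$. For $\sigma_j=j^{-\beta}$ and $r=\ell$, this exceeds \eqref{eq:rate} by a factor of order $\Lambda^{2\beta-1}$.
\end{remark}

\section{Numerical Results}
This section evaluates the bounds; it reports no training experiments. Take $\Sigma=I$ in the limit of Theorem~\ref{th:limit}, with $1\ll\rho\ll r$. Define the \emph{effective rank} of a pair as $r$ minus its squared error.

Suppose a component keeps the largest fractions $p$ and $q$ of its column and row. It costs $(p+q/\lambda)d$ entries and retains energy $\psi(p)\psi(q)$. Here $\psi(p)=\E[\xi^2;|\xi|>t]$ for a standard Gaussian $\xi$ with $\Pr(|\xi|>t)=p$. Table~\ref{tab:num} compares this scheme with dense truncation and with \eqref{eq:ey}. For these aspect ratios, no sparse pair exceeds the effective rank of orthogonal magnitude pruning by more than a factor $3.6$.

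\begin{table}[t]
\caption{Effective Rank per Unit of $m/d$}
\label{tab:num}
\centering\footnotesize
\begin{tabular}{ccccc}
\hline
$\lambda$ & Dense & Pruned & $(p,q)$ & Any pair, at most\\ \hline
1 & 0.50 & 1.05 & $(0.2,0.2)$ & 3.71\\
4 & 0.80 & 1.91 & $(0.1,0.4)$ & 6.68\\
16 & 0.94 & 3.19 & $(0.05,0.5)$ & 9.65\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For randomly oriented updates, $m$ entries in two factors are worth a rank of order $(m/d)\ln(ed/\ell)$. On nearly square layers, gains beyond a constant must come from additional structure in the update or from a different representation, such as a third factor. On elongated layers, non-orthogonal dictionaries attain the optimal order. These results concern approximation in the Frobenius norm, and they do not show that a particular training algorithm reaches the limit. The exact constant in \eqref{eq:ey} remains open.

\appendices

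\section{Proof of Lemma \ref{lem:ach}}\label{ap:ach}
Let $J$ be the smaller of $\#\{j:z_j>0\}$ and $\lceil4\sum_j\min\{1,z_j\}\rceil$. We claim that
\begin{align}\label{eq:J}
Ja/2+\tau(J)\leq\cD(a).
\end{align}
This is clear if $J$ is the first number. Otherwise $z_j<1$ for all $j>J$. Since $e^z-1\leq2z$ on $[0,1]$, we get $\sum_{j>J}(\sigma_j^2-a)_+\leq2a\sum_j\min\{1,z_j\}\leq Ja/2$, which gives \eqref{eq:J}.

Give index $j\leq J$ the weight $\omega_j=2+z_j/2$. Scan the indices in order. Add each to the current group if the total weight stays at most $\ln M$, and otherwise open a new group. Let $N$ be the number of groups. A singleton is represented exactly by the dictionary $\{1\}$.

For a group $G$ of size $b\geq2$, tile $\R^G$ by boxes with side lengths $\sqrt{2a/b}/\sigma_j$. The dictionary consists of the centers of the boxes that meet the unit ball. Each box has diameter at most $\sqrt2$, and the unit ball has volume at most $(2\pi e/b)^{b/2}$. Comparing volumes bounds the dictionary size by
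\begin{align*}
\prod_{j\in G}(1+\sqrt2)\sqrt{\pi e}\,\frac{\sigma_j}{\sqrt a}\leq\prod_{j\in G}e^{\omega_j}\leq M .
\end{align*}
Replace each nonzero row $u$ of $U_G$ by $\|u\|c$, where $c$ is the center of the box containing $u/\|u\|$. Then $\|\Sigma_G(u-\|u\|c)\|^2\leq\|u\|^2a/2$. Summing over the rows gives $ba/2$. As $V$ has orthonormal columns, the total squared error is at most the left side of \eqref{eq:J}. The bounds on the entries follow from $\|u\|\leq1$ and $\|c\|\leq2$.

It remains to count the groups. Put $L=\ln(eM)$ and $\cN=\cN_M(a)$, so that $J\leq1+4L\cN$. If $M<e$, then $N\leq J\leq1+8\cN$. If $M\geq e$, then $L\leq2\ln M$. Any two consecutive groups have total weight above $\ln M$, so
\begin{align*}
\Big\lfloor\frac N2\Big\rfloor\leq\sum_{j\leq J}\min\Big\{1,\frac{\omega_j}{\ln M}\Big\}\leq\frac{4J}L+\cN\leq4+17\cN .
\end{align*}
Hence $N\leq9+34\cN$.

\section{Proof of Lemma \ref{lem:int}}\label{ap:int}
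Fix a coordinate. Let $\mathsf a$ and $\mathsf b$ indicate that $f$ and $g$ are nonzero there, and put $p=\E\mathsf a$ and $q=\E\mathsf b$. Each side has a private clock, which never rings if its bit is $1$. If $\mathsf b=0$, the column's clock rings at an exponential time of mean one. If $\mathsf a=0$, the row's clock rings at time $0$ with probability $1-1/\lambda$, and otherwise at an exponential time of mean one.

The output records which clock rings first and when. With densities for $t>0$, its likelihood $P_{\mathsf{ab}}$ is
\begin{align*}
\text{row at }0:&\quad(1-\mathsf a)(1-1/\lambda),\\
\text{row at }t:&\quad(1-\mathsf a)\lambda^{-1}e^{-t}\cdot e^{-(1-\mathsf b)t},\\
\text{column at }t:&\quad(\lambda^{-1}e^{-t})^{1-\mathsf a}\cdot(1-\mathsf b)e^{-t},\\
\text{silence}:&\quad\mathsf a\cdot\mathsf b .
\end{align*}
Use independent clocks for all coordinates, and let $\Pi$ list the outputs. Its likelihood is a function of $u$ times a function of $w$, which gives conditional independence. The silent coordinates form $\cI$, and $\E|\cI|=\sum pq\leq\sum p\leq\rho$.

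The channel is memoryless, so $I(u,w;\Pi)$ is at most the sum over coordinates of the information $I_0$ between $(\mathsf a,\mathsf b)$ and the output. Direct integration gives
\begin{align*}
\KL(P_{10}\|P_{00})=\Lambda,\qquad\KL(P_{01}\|P_{00})=1/\lambda .
\end{align*}
Condition on the product $\mathsf{ab}$, whose entropy is at most $pq\ln(e/(pq))$. When it is zero, use $P_{00}$ as the reference law. This gives
\begin{align*}
I_0&\leq pq\ln\frac e{pq}+p(1-q)\Lambda+\frac q\lambda\\
&\leq\Big(p+\frac q\lambda\Big)\Lambda+pq\ln\frac1{\lambda pq},
\end{align*}
where the last term is zero if $pq=0$. For $pq>0$, put $h=\sqrt{\lambda pq}$. From $\ln t\leq t/e$ and $pq/h=\sqrt{pq/\lambda}\leq(p+q/\lambda)/2$, we obtain
\begin{align*}
pq\Big(\ln\frac1{\lambda pq}+\vartheta\Big)=2pq\ln\frac{e^{\vartheta/2}}h\leq\Big(p+\frac q\lambda\Big)e^{\vartheta/2-1}.
\end{align*}
Summing over the coordinates proves \eqref{eq:int}.

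\section{Proof of Theorem \ref{th:main}}\label{ap:main}
We need an anti-concentration bound in the spirit of \cite{cr,vid,she} that allows arbitrary weights and a low-rank correction.

\begin{lemma}\label{lem:anti}
Let $K\geq1$ be an integer, and let $(x,f)$ and $(y,g)$ be independent, with $f,g\in\R^k$ and $k\leq K$. Suppose the laws of $x$ and $y$ each have divergence at most $K$ from $\gamma$. Then, with $c_0=2^{-59}$,
\begin{align*}
\Pr\big(|x^\T\Sigma y-f^\T g|\geq c_0\sqrt{\tau(64K)}\big)\geq1/2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See \emph{Appendix \ref{ap:anti}}.
\end{IEEEproof}

\emph{Step 1: Rounding and symmetry.} By deleting zero components and padding, assume $n=m$. Round all entries of the $f_i$ and $g_j$ toward zero to multiples of $e^{-2v}/(2m)$. This creates no nonzero entry and changes each $f_i^\T g_j$ by at most $e^{-v}$.

Next, apply independent uniform permutations to the rows $u_i=(x_i,f_i)$ and to the columns $w_j=(y_j,g_j)$. The matrices $X$ and $Y$ keep their joint law, and the rows and columns become separately exchangeable. Hence
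\begin{align*}
\E\|f_1\|_0+\E\|g_1\|_0/\lambda\leq\rho ,
\end{align*}
and every fixed entry has the law of a random entry.

Encode a vector by its nonzero (index, value) pairs followed by a stop symbol. Since $m\leq e^{2v}$, this prefix code has at most $4m^2e^{3v}+1\leq e^{9v}$ symbols. Using $\rho\geq1$ and $\lambda\rho=m/\ell$, we get
\begin{align}\label{eq:ent}
H(f_1)\leq18v\rho,\qquad H(g_1)\leq18vm/\ell=:H_g .
\end{align}

\emph{Step 2: Removing the dependence.} Let $s=\lceil1152v\rho\rceil\leq1200v\rho$. The bound on $m$ gives
\begin{align}\label{eq:cond}
s\leq\ell/2,\qquad H_g/d\leq1/64,\qquad3sH_g/\ell\leq\rho .
\end{align}
Since $X$ and $Y$ are independent, $I(X;w_{\leq s})\leq sH_g$. The $x_i$ are independent, so $\sum_iI(x_i;w_{\leq s})\leq I(X;w_{\leq s})$. By exchangeability,
\begin{align}\label{eq:leak}
I(x_1;w_{\leq s})\leq sH_g/d .
\end{align}
The chain rule now gives
\begin{align*}
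\sum_{t=0}^{s-1}I(u_1;w_{t+1}\mid w_{\leq t})\leq\frac{sH_g}d+H(f_1)\leq\frac s{32}.
\end{align*}
Fix $t<s$ whose term is at most $1/32$. Write $\cP=w_{\leq t}$, $u=(x,f)=u_1$ and $w=(y,g)=w_{t+1}$. The argument for \eqref{eq:leak}, applied to $y_{t+1},\dots,y_\ell$, gives $I(y;\cP)\leq tH_g/(\ell-t)$. With \eqref{eq:cond}, this yields
\begin{align}\label{eq:leak2}
I(x;\cP)+I(y;\cP)\leq\rho .
\end{align}

Let $P$ be the law of $(\cP,u,w)$. Let $Q$ have the same marginals for $(\cP,u)$ and $(\cP,w)$, with $u$ and $w$ conditionally independent given $\cP$. Then $\KL(P\|Q)=I(u;w\mid\cP)\leq1/32$. By Pinsker's inequality, $P$ and $Q$ differ by at most $1/8$ on every event.

\emph{Step 3: Finding the intersection.} Work under $Q$. Apply Lemma~\ref{lem:int} conditionally on $\cP$, with $\vartheta=1$. Its bound is linear in the conditional sparsity, so averaging gives
\begin{align}\label{eq:avg}
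I(u,w;\Pi\mid\cP)+\E|\cI|\leq\rho(\Lambda+1).
\end{align}
Put $\cG=(\cP,\Pi)$. Let $Z$ be the sum of $|\cI|$ and the divergences from $\gamma$ of the conditional laws of $x$ and $y$ given $\cG$. Both $x$ and $y$ have marginal law $\gamma$, so $\E Z=\E|\cI|+I(x;\cG)+I(y;\cG)$. Conditional independence gives
\begin{align*}
I(x;\Pi\mid\cP)+I(y;\Pi\mid\cP)\leq I(u,w;\Pi\mid\cP).
\end{align*}
Thus \eqref{eq:leak2} and \eqref{eq:avg} imply $\E Z\leq\rho(\Lambda+2)\leq3\rho\Lambda$.

Let $K=\lceil6\rho\Lambda\rceil\leq7\rho\Lambda$. By Markov's inequality, $Z\leq K$ with probability at least $1/2$. Given $\cG$, the variables $u$ and $w$ are independent, and $f^\T g=f_\cI^\T g_\cI$ for a fixed set $\cI$. Lemma~\ref{lem:anti} therefore applies whenever $Z\leq K$. It follows that the event
\begin{align*}
|x^\T\Sigma y-f^\T g|\geq c_0\sqrt{\tau(448\rho\Lambda)}
\end{align*}
has probability at least $1/4$ under $Q$, and at least $1/8$ under $P$. Undoing the rounding completes the proof.

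\section{Proof of Lemma \ref{lem:anti}}\label{ap:anti}
Write $\tau=\tau(64K)$. We may assume $\tau>0$. For laws $P,P'$ and an event $F$, data processing gives
\begin{align}\label{eq:com}
P(F)\leq\frac{\KL(P\|P')+\ln2}{\ln(1/P'(F))}.
\end{align}
Draw $32K$ independent copies $(y^i,g^i)$ of $(y,g)$, independent of $(x,f)$. Let $\Delta_i$ be the distance from $\Sigma y^i$ to the span of the other vectors $\Sigma y^{i'}$.

\emph{Step 1: The distances are large.} Given the other copies, $\Delta_i^2$ is a nonnegative quadratic form in $y^i$. Its matrix differs from $\Sigma^2$ by a matrix of rank below $32K$, so its $j$-th eigenvalue is at least $\sigma_{j+32K}^2$. Put $b=\sigma_{64K}^2$, $\nu_j=\min\{1,\sigma_j^2/b\}$ and
\begin{align*}
S=\sum\nolimits_{j>32K}\nu_j=32K+\tau/b .
\end{align*}
If $y^i$ had law $\gamma$, Chernoff's bound and $\ln(1+2\nu)\geq\nu$ on $[0,1]$ would give
\begin{align*}
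\Pr(\Delta_i^2<\tau/4)\leq e^{S/4}\!\!\prod_{j>32K}\!\!(1+2\nu_j)^{-1/2}\leq e^{-8K}.
\end{align*}
By \eqref{eq:com}, the true probability is at most $1/4$.

\emph{Step 2: Failure gives a likely event.} Suppose the lemma is false. Call $i$ good if $\Delta_i^2\geq\tau/4$ and $|x^\T\Sigma y^i-f^\T g^i|<c_0\sqrt\tau$. Each $i$ is good with probability at least $1/4$. The fraction of good indices is therefore at least $1/8$ with probability at least $1/7$.

Let $F$ be the event that some set $J$ of $4K$ indices, all with $\Delta_i^2\geq\tau/4$, satisfies
\begin{align}\label{eq:F}
\min_{\phi\in\R^k}\sum_{i\in J}(x^\T\Sigma y^i-\phi^\T g^i)^2\leq4Kc_0^2\tau .
\end{align}
Then $\Pr(F)\geq1/7$. Note that $F$ does not involve $f$.

\emph{Step 3: This event is unlikely.} Fix the copies and such a set $J$, and suppose $x$ has law $\gamma$. The vector $(x^\T\Sigma y^i)_{i\in J}$ is centered Gaussian, and its covariance $\Gamma$ is the Gram matrix of the $\Sigma y^i$. Each diagonal entry of $\Gamma^{-1}$ is the inverse squared distance from one of these vectors to the span of the others. Hence $\mathrm{tr}\,\Gamma^{-1}\leq16K/\tau$, and at least $2K$ eigenvalues of $\Gamma$ are at least $\tau/8$.

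The minimum in \eqref{eq:F} projects out a fixed subspace of dimension at most $K$. By interlacing, at least $K$ such eigenvalues remain. The minimum thus stochastically dominates $(\tau/8)\chi_K^2$. Using $\Pr(\chi_K^2\leq tK)\leq(et)^{K/2}$ and a union bound over $J$, the probability of $F$ for Gaussian $x$ is at most
\begin{align*}
2^{32K}(32ec_0^2)^{K/2}\leq e^{-16K}.
\end{align*}
By \eqref{eq:com}, its true probability is at most $1/8$. This contradicts Step 2.

\section{Proof of Theorem \ref{th:limit}}\label{ap:limit}
Fix any $\rho d$-sparse pair. Draw a uniform row $(\hat x,f)$ and, independently, a uniform column $(\hat y,g)$. Couple them separately with $x,y\sim\gamma$ so that $\E\|x-\hat x\|^2$ and $\E\|y-\hat y\|^2$ tend to zero. Then $x^\T\Sigma y-\hat x^\T\Sigma\hat y\to0$ in $L^2$, uniformly over the pair. By \eqref{eq:entry}, it suffices to bound
\begin{align*}
\mathcal{E}=\E(x^\T\Sigma y-f^\T g)^2
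\end{align*}
from below. Apply Lemma~\ref{lem:int} to $u=(x,f)$ and $w=(y,g)$, and put $I_\Pi=I(u,w;\Pi)$. We prove that, for all $a>0$ and $L\geq1$, with $\epsilon=e^{-L}$,
\begin{align}\label{eq:master}
\frac{1-\epsilon}a\big(\mathcal{E}-\cD(a)\big)&\geq\Big(1-\frac1L\Big)\sum_j\min\{z_j,L\}\nonumber\\
&\quad-2I_\Pi-L\,\E|\cI| .
\end{align}

\emph{Step 1: Capping the spectrum.} Let $\bar\sigma_j^2=\min\{\sigma_j^2,a/\epsilon\}$, $\bar\Sigma=\mathrm{diag}(\bar\sigma_j)$ and $\alpha_j=\bar\sigma_j/\sigma_j$. With $\xi\sim\gamma$ independent of everything else, define
\begin{align*}
x'_j&=\alpha_jx_j+(1-\alpha_j^2)^{1/2}\xi_j,\\
x''_j&=(1-\alpha_j^2)^{1/2}x_j-\alpha_j\xi_j .
\end{align*}
The vectors $x',x'',y$ are independent with law $\gamma$. Also, $x^\T\Sigma y$ equals $x'^\T\bar\Sigma y$ plus a function of $(x'',y)$. Let $\cG=(\Pi,x'')$. Given $\cG$, the pairs $(x',f)$ and $(y,g)$ are independent. Moreover,
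\begin{align}\label{eq:info}
I(x';\cG)+I(y;\cG)\leq I(x',y;\Pi\mid x'')\leq I_\Pi .
\end{align}

\emph{Step 2: Conditional low-rank approximation.} By \eqref{eq:info}, the conditional covariances of $x'$ and $y$ given $\cG$ are almost surely nonsingular. Write them as $F_xF_x^\T$ and $F_yF_y^\T$, with $F_x$ lower triangular and $F_y$ upper triangular. Put
\begin{align*}
\tilde x=F_x^{-1}(x'-\E[x'|\cG]),\quad\tilde y=F_y^{-1}(y-\E[y|\cG]).
\end{align*}
Given $\cG$, the products $\tilde x_i\tilde y_j$ are orthonormal. In this system, both $x^\T\Sigma y$ and $x'^\T\bar\Sigma y$ have the upper triangular coefficient matrix $T=F_x^\T\bar\Sigma F_y$. The coefficient matrix of $f^\T g=f_\cI^\T g_\cI$ has rank at most $|\cI|$. Let $s_1\geq\dots\geq s_r$ be the singular values of $T$. Bessel's inequality and the Eckart--Young theorem give
\begin{align}\label{eq:bessel}
\mathcal{E}\geq\E\sum_{j>|\cI|}s_j^2,\qquad\E\sum_js_j^2\leq\sum_j\bar\sigma_j^2 .
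\end{align}

\emph{Step 3: The diagonal of $T$.} Put $\iota_j=-\E\ln(T_{jj}^2/\bar\sigma_j^2)$. We have $T_{jj}=\bar\sigma_j(F_x)_{jj}(F_y)_{jj}$. Each of $(F_x)_{jj}^2$ and $(F_y)_{jj}^2$ is at most a conditional variance, and so has mean at most one. Jensen's inequality gives $\iota_j\geq0$. Since Gaussian laws maximize entropy for a given covariance, \eqref{eq:info} gives
\begin{align*}
\sum\nolimits_j\iota_j=-\E\ln\big[\det(F_xF_x^\T)\det(F_yF_y^\T)\big]\leq2I_\Pi .
\end{align*}
Let $\varphi(t)=t$ for $t\leq a$ and $\varphi(t)=a+a\ln(t/a)$ for $t>a$. The map $t\mapsto\varphi(e^t)$ is convex, nondecreasing and $a$-Lipschitz. For such a function, Weyl's majorant theorem \cite{weyl} bounds its sum over the squared moduli of the eigenvalues by its sum over the squared singular values. The eigenvalues of $T$ are the $T_{jj}$, so Jensen's inequality yields
\begin{align}\label{eq:weyl}
\E\sum_j\varphi(s_j^2)\geq\sum_j\varphi(\bar\sigma_j^2e^{-\iota_j})\geq\sum_j\varphi(\bar\sigma_j^2)-2aI_\Pi .
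\end{align}

\emph{Step 4: Combining the bounds.} For $t\geq0$, we have $\varphi(t)-\epsilon t\leq\min\{(1-\epsilon)t,aL\}$. Apply the second bound to $s_j^2$ for $j\leq|\cI|$, and the first for $j>|\cI|$. By \eqref{eq:bessel} and \eqref{eq:weyl},
\begin{align*}
(1-\epsilon)\mathcal{E}+aL\,\E|\cI|+2aI_\Pi\geq\sum\nolimits_j\big(\varphi(\bar\sigma_j^2)-\epsilon\bar\sigma_j^2\big).
\end{align*}
With $\bar z_j=\min\{z_j,L\}$, the $j$-th summand equals
\begin{align*}
(1-\epsilon)\min\{\sigma_j^2,a\}+a\big(\bar z_j-\epsilon(e^{\bar z_j}-1)\big).
\end{align*}
Convexity gives $\epsilon(e^{\bar z_j}-1)\leq\bar z_j/L$, and \eqref{eq:master} follows.

\emph{Step 5: Choosing $L$.} Take $L=\ln16$ in \eqref{eq:master} and $\vartheta=L/2$ in \eqref{eq:int}. Dropping the nonnegative sum, we get
\begin{align*}
\mathcal{E}\geq\cD(a)-\tfrac{32}{15}(\Lambda+2/e)\rho a\geq\cD(a)-Ra,
\end{align*}
where $R=\lceil(3.71+2.14\ln\lambda)\rho\rceil$. If $R<r$, the choice $a=\sigma_R^2$ gives \eqref{eq:ey}. If $R\geq r$, then \eqref{eq:ey} is trivial.

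Next take $L=2\Lambda$ and $\vartheta=0$. The right side of \eqref{eq:master} is at least $\Lambda\cN_\lambda(a)/2-(4+2/e)\Lambda\rho$. This is positive when $\rho\leq\cN_\lambda(a)/10$, which proves \eqref{eq:low}.

Finally, $X^\T X/d$ and $Y^\T Y/\ell$ converge to the identity, so the singular values of $W$ converge to the $\sigma_j$. Lemma~\ref{lem:ach} with $M=\lambda$ gives \eqref{eq:up}.

\section{Proof of Theorem \ref{th:rate}}\label{ap:rate}
\emph{Upper bounds.} Let $J=\lceil\rho\ln(eM)/(600\beta)\rceil$ and $a=J^{-2\beta}$. Since $\sum_{j\leq J}\ln(J/j)\leq J$, every $W\in\mathcal{W}_\beta$ satisfies
\begin{align*}
\cD(a)\leq\frac{2\beta}{2\beta-1}J^{1-2\beta},\qquad\cN_M(a)\leq\frac{2\beta J}{\ln(eM)} .
\end{align*}
For $\rho\geq C$, Lemma~\ref{lem:ach} thus gives $N\leq\rho/4$. With $M=\lambda$, the payload is at most $2Nd\leq m$. This proves the upper bound in \eqref{eq:rate}.

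For three factors, take $M=d^{1/4}$. Apply Lemma~\ref{lem:ach} to $W$ and to $W^\T$, and call the two left factors $\theta_1$ and $\theta_2$. The corresponding right factors have Frobenius norm at most $2\sqrt{NM}\leq d$. Let $P_i$ project onto the left singular vectors of $\theta_i$ with singular values at least $d^{-\beta-1}$. Then $\|(I-P_1)W\|_F$ and $\|W(I-P_2)\|_F$ are at most $\sqrt{\cD(a)}+d^{-\beta}$. Since $J\leq d$, we obtain
\begin{align*}
\|W-P_1WP_2\|_F^2=O(J^{1-2\beta}).
\end{align*}
Using truncated pseudoinverses, write $P_1WP_2=\theta_1G\theta_2^\T$, where $G$ has operator norm at most $d^{2\beta+2}$. The three factors have at most $m/2+(\rho M/4)^2$ nonzero entries. This is at most $m$ because $\rho\leq\sqrt d$.

\emph{Lower bound.} Take the Gaussian update with $r=\ell$ and $\sigma_j=j^{-\beta}$. A standard Gaussian $n_1\times n_2$ matrix has operator norm above $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$ \cite{ds}. Hence, outside an event of probability $2e^{-\ell/2}$, we have $\|X\|\leq3\sqrt d$ and $\|Y\|\leq3\sqrt\ell$, so that $W/9\in\mathcal{W}_\beta$.

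When this holds, choose measurably an optimal admissible pair for $W/9$ and multiply both factors by $3$. Otherwise use the zero pair. For small $c$, the range of $m$ forces $\ell$ to be large. Assumption~\ref{as:b} then holds with $v=(\kappa+1)\ln d$, and Theorem~\ref{th:main} gives
\begin{align*}
81\,\mathcal{R}_m\geq(1/8-2e^{-\ell/2})\,\delta^2\geq\delta^2/16 .
\end{align*}
Since $\rho\Lambda\leq m/\ell$, we have $448\rho\Lambda\leq\ell/2$. Thus $\tau(448\rho\Lambda)$ is at least a constant times $(\rho\Lambda)^{1-2\beta}\geq d^{1-2\beta}$. The term $e^{-v}\leq d^{-2\beta-3}$ in $\delta$ is negligible in comparison, and the lower bound in \eqref{eq:rate} follows.

\begin{thebibliography}{99}
\bibitem{hu} E.~J. Hu \emph{et al.}, ``LoRA: Low-rank adaptation of large language models,'' in \emph{Proc. ICLR}, 2022.
\bibitem{kuo} K.~Kuo, A.~Raje, K.~Rajesh, and V.~Smith, ``Federated LoRA with sparse communication,'' arXiv:2406.05233, 2024.
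\bibitem{kim} B.~Kim and W.~Choi, ``Two-stage wireless federated LoRA fine-tuning with sparsified orthogonal updates,'' arXiv:2505.00333, 2025.
\bibitem{osd} M.~Alipour and M.~Mohammadi Amiri, ``Optimal singular damage: Efficient LLM inference in low storage regimes,'' arXiv:2511.02681, 2025.
\bibitem{dsf} V.~Bo\v{z}a and V.~Macko, ``Two sparse matrices are better than one: Sparsifying neural networks with double sparse factorization,'' in \emph{Proc. ICLR}, 2025.
\bibitem{ey} C.~Eckart and G.~Young, ``The approximation of one matrix by another of lower rank,'' \emph{Psychometrika}, vol.~1, 1936.
\bibitem{le} Q.-T. Le, E.~Riccietti, and R.~Gribonval, ``Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~44, 2023.
\bibitem{js} S.~Jukna and I.~Sergeev, ``Complexity of linear Boolean operators,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2013.
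\bibitem{kv} M.~Kumar and B.~L. Volk, ``Lower bounds for matrix factorization,'' arXiv:1904.01182, 2019.
\bibitem{ye} L.~Ye, ``New perspectives on depth-2 linear circuits,'' arXiv:2612.05835, 2026.
\bibitem{lup} O.~B. Lupanov, ``On rectifier and switching-and-rectifier schemes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~111, 1956.
\bibitem{hw} J.~H{\aa}stad and A.~Wigderson, ``The randomized communication complexity of set disjointness,'' \emph{Theory Comput.}, vol.~3, 2007.
\bibitem{bgpw} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. STOC}, 2013.
\bibitem{cr} A.~Chakrabarti and O.~Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{vid} T.~Vidick, ``A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem,'' \emph{Chicago J. Theor. Comput. Sci.}, 2012.
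\bibitem{she} A.~A. Sherstov, ``The communication complexity of gap Hamming distance,'' \emph{Theory Comput.}, vol.~8, 2012.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. STOC}, 2019.
\bibitem{mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{weyl} H.~Weyl, ``Inequalities between the two kinds of eigenvalues of a linear transformation,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~35, 1949.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
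\end{thebibliography}

\end{document}
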